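\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\AS}{\mathfrak{S}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\rect}{\mathfrak{r}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\clip}{\operatorname{clip}}

\title{A sharp regularity threshold for approximation spaces\\
of artificial neural networks under\\ flows of transport equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
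\maketitle

\begin{abstract}
Beneventano, Cheridito, Jentzen, and von Wurstemberger proved that first order
transport equations preserve the property of being approximable by artificial
neural networks (ANNs) without the curse of dimensionality. Their theorem needs
a drift and an initial value with dimension-independent Lipschitz constants, and
a growth condition on the approximating ANNs. We determine how much regularity
this closure property requires. Suppose that the drift is $\beta$-H\"older
continuous and that the solution is $\alpha$-H\"older continuous in space, with
constants polynomial in the dimension. Then the closure property holds if and
only if $\alpha+\beta>1$. Above this threshold the characteristics need not be
stable or unique, and the growth condition on the ANNs can be dropped. On and
below the threshold we construct equations with approximable data whose
solutions require exponentially large ReLU ANNs, whatever their depth and
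weights. If the data can be approximated to accuracy $\varepsilon$ with order
$\varepsilon^{-r}$ parameters, then above the threshold the worst-case exponent
for the solution lies between $\beta r/(\alpha+\beta-1)$ and
$(1+\beta r)/(\alpha+\beta-1)$. We also prove a necessary and sufficient
condition in terms of concave moduli of continuity.
\end{abstract}

\tableofcontents

\section{Introduction}

Methods based on artificial neural networks (ANNs) are now widely used to solve
partial differential equations (PDEs) in high dimensions (cf., e.g.,
\cite{HJE,SS}). A part of the theory behind them concerns expressive power. For
a number of PDEs it is known that, if the data can be approximated by ANNs whose
size is polynomial in the dimension $d$ and in the reciprocal accuracy
$1/\varepsilon$, then so can the solution (cf., e.g., \cite{GHJW,JSW,HJKN,HJS}).

Beneventano, Cheridito, Jentzen, and von Wurstemberger \cite{BCJW} expressed such
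statements as closure properties of \emph{approximation spaces}. Their main
theorem says that these spaces are preserved by the transport equations
\begin{equation}\label{eq:pde}
  \tfrac{\partial u}{\partial t}(t,x)=\tfrac{\partial u}{\partial x}(t,x)\,f(x),
  \qquad (t,x)\in[0,T]\times\R^d,
\end{equation}
provided that $f$ and $u(0,\cdot)$ have Lipschitz constants independent of $d$.
The purpose of this article is to find the exact amount of regularity for which
this closure property holds. We need three definitions to state the results. The
first two follow \cite{BCJW}. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product.

\begin{definition}[ANNs and representation costs]
An ANN is a tuple $((W_1,B_1),\dots,(W_N,B_N))$ with
$W_k\in\R^{l_k\times l_{k-1}}$ and $B_k\in\R^{l_k}$, where
$N,l_0,\dots,l_N\in\N$. It has $\sum_{k=1}^Nl_k(l_{k-1}+1)$ parameters. Its
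realization with activation $a\in C(\R,\R)$ applies the maps $x\mapsto W_kx+B_k$
in turn, with $a$ applied componentwise after each of them except the last. For
a function $H$ we let $\cost_a(H)\in\N\cup\{\infty\}$ be the least number of
parameters of an ANN with realization $H$. For the rectified linear unit (ReLU)
$\rect(x)=\max\{x,0\}$ we write $\cost=\cost_\rect$.
\end{definition}

\begin{definition}[Approximation spaces]
Let $\kappa\in[1,\infty)$ and $r\in[0,\infty)$. A sequence $(h_d)_{d\in\N}$,
where $h_d$ is a continuous scalar or vector-valued function on $\R^d$, belongs
to $\AS^r_\kappa$ if there is $C>0$ such that for all $d\in\N$,
$\varepsilon\in(0,1]$ there is a function $H$ with
\[
  \cost(H)\le Cd^C\varepsilon^{-r}\qquad\text{and}\qquad
  \|h_d(x)-H(x)\|\le\varepsilon(1+\|x\|^\kappa)\quad\text{for all }x\in\R^d.
\]
We put $\AS_\kappa=\bigcup_{r\ge0}\AS^r_\kappa$.
\end{definition}

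The set $\AS_\kappa$ is called $\AS_{\kappa,0}$ in \cite{BCJW}. It consists of
the sequences that can be approximated without the curse of dimensionality in a
weighted supremum norm on the whole space.

\begin{definition}[Solutions]\label{def:sol}
Let $f\in C(\R^d,\R^d)$. A characteristic is a $C^1$ curve $X$ with $X'=f(X)$. A
function $u\in C([0,T]\times\R^d,\R)$ is a solution with drift $f$ if for all
$(t,x)\in(0,T]\times\R^d$ there is a characteristic $X$ on $[0,t]$ with $X_0=x$
and $u(t-s,X_s)=u(t,x)$ for all $s\in[0,t]$.
\end{definition}

If $\langle f(x),x\rangle\le C(1+\|x\|^2)$, then every $C^1$ solution of
\eqref{eq:pde} is a solution in this sense, by Peano's theorem, Gronwall's
inequality, and the chain rule. If in addition the characteristic $X^x$ starting
at $x$ is unique for each $x$, then $u(t,x)=g(X^x_t)$ is a solution for every
continuous $g$. Both notions of solution used in \cite{BCJW} are therefore
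covered.

\begin{theorem}\label{thm:upper}
Let $T,c\in(0,\infty)$, $\kappa\in[1,\infty)$, $r\in[0,\infty)$, and
$\alpha,\beta\in(0,1]$ with $\alpha+\beta>1$. For every $d\in\N$ let $u_d$ be a
solution on $[0,T]\times\R^d$ with drift $f_d$. Assume that $(f_d)_{d\in\N}$ and
$(u_d(0,\cdot))_{d\in\N}$ belong to $\AS^r_\kappa$, and that for all $d\in\N$,
$t\in[0,T]$, $x,y\in\R^d$ with $\|x-y\|\le1$ we have
\begin{gather}
  \|f_d(0)\|\le cd^c,\qquad \langle f_d(x),x\rangle\le c(d^c+\|x\|^2),
  \label{eq:growth}\\
  \|f_d(x)-f_d(y)\|\le cd^c\|x-y\|^\beta,\qquad
  |u_d(t,x)-u_d(t,y)|\le cd^c\|x-y\|^\alpha.\label{eq:holder}
\end{gather}
Then for every $t\in[0,T]$
\[
  (u_d(t,\cdot))_{d\in\N}\in\AS^R_\kappa\qquad\text{with}\qquad
  R=\frac{1+\beta r}{\alpha+\beta-1}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $T=1$, $r\in(0,\infty)$, and $\alpha,\beta\in(0,1]$. There exist $c>0$,
bounded piecewise affine drifts $f_d$, and solutions $u_d$ with linear initial
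values such that \eqref{eq:growth} and \eqref{eq:holder} hold, such that
$(f_d)_{d\in\N},(u_d(0,\cdot))_{d\in\N}\in\AS^r_\kappa$ for all $\kappa\ge1$,
and such that the following is true.
\begin{enumerate}[(i)]
\item If $\alpha+\beta\le1$, then $u_d(0,x)=x_1$, and every $U\colon\R^d\to\R$
with $\sup_{x\in[0,1]^d}|u_d(1,x)-U(x)|<\frac14$ satisfies
$\cost(U)\ge c^{-1}2^{d/c}$.
\item If $\alpha+\beta>1$, then $(u_d(1,\cdot))_{d\in\N}\notin\AS^R_\kappa$
for all $\kappa\ge1$ and all $0\le R<\beta r/(\alpha+\beta-1)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} is derived from Theorem~\ref{thm:linear} in
Subsection~\ref{sub:cons}, and Theorem~\ref{thm:lower} is proved in
Subsection~\ref{sub:char}. Together they show that the closure property holds
exactly when $\alpha+\beta>1$. They also show that the coefficient of $r$ in
$R$, and the order of the pole of $R$ at the critical line, are optimal. The
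lower bounds use no complexity-theoretic hypothesis. Theorem~\ref{thm:char}
extends the dichotomy to concave moduli of continuity.

The hypotheses of \cite[Theorem 1.3]{BCJW} imply \eqref{eq:growth} and
\eqref{eq:holder} with $\alpha=\beta=1$, by Gronwall's inequality. That theorem
is thus the corner case of Theorem~\ref{thm:upper}, and two things are gained
even there. The growth condition on the ANNs approximating $f_d$ disappears, and
the exponent of $1/\varepsilon$, which is at least $1+2r(\kappa+2)\ge1+6r$ in
\cite[Theorem 4.6]{BCJW}, drops to $1+r$ (cf.\ Remark~\ref{rem:source}). The
second bound in \eqref{eq:holder} is a hypothesis on the solution.
Corollary~\ref{cor:data} gives a version with hypotheses on the data alone,
which allows superlinearly growing, one-sided log-Lipschitz drifts and H\"older
continuous initial values.

The earlier results known to us depend on the stability or the smoothness of the
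flow. The articles \cite{JSW,HJS} assume dimension-independent Lipschitz
constants for the drift, and Reisinger and Zhang \cite{RZ} treat stiff systems
under a monotonicity condition. For parametric transport equations, Laakmann and
Petersen \cite{LP} use smoothness of the characteristics, while the bounds of
Dahmen \cite{Dahmen} contain the exponential of a Lipschitz constant. Riekert's
estimates for long compositions \cite{Riekert} contain the product of the
Lipschitz constants of the factors. In Theorem~\ref{thm:upper} the
characteristics may separate at an arbitrary rate, or branch. We are not aware
of an earlier approximation theorem of this kind, or of the matching lower bound.

We do not close the gap of $1/(\alpha+\beta-1)$ between the upper and the lower
exponent, and we do not track the powers of $d$. For Lipschitz drifts and $r>2$,
Jacot \cite{Jacot} reaches the cost $\varepsilon^{-r}$ by a randomized
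multilevel method. That result concerns the mean square error of one trajectory,
and its constants are exponential in the Lipschitz constant.

The threshold arises as follows. A $\beta$-H\"older drift allows a perturbed
Euler polygon to be followed by a characteristic, within distance $\ell$, for a
time of order $\ell^{1-\beta}$. We then pass to a new characteristic, which
changes the value of the solution by at most order $\ell^\alpha$. The total
error is of order $\ell^{\alpha+\beta-1}$. This is the exponent count of Young's
integral \cite{Young}. Summing local errors through the exact solution is a
classical device (cf.\ \cite{HNW,TT}), as is the one-sided estimate that we use
for Euler polygons (cf.\ \cite{DF}). For the converse we construct a cascade of
scalar equations at geometrically spaced scales. It amplifies an exponentially
small term of the drift to an effect of order one, while the solution stays
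H\"older continuous of order $1-\beta$. The small term stores a Boolean function
which is hard for ANNs. The contraction estimate for the cascade is modelled on
the $L^1$ contraction of monotone difference schemes \cite{CM}. Lower bounds for
ReLU approximation through the Vapnik--Chervonenkis (VC) dimension appear, e.g.,
in Yarotsky \cite{Yarotsky}.

Section~\ref{sec:calc} collects the facts about ANNs that we need.
Section~\ref{sec:euler} contains the error estimate for Euler polygons.
Section~\ref{sec:upper} applies it to approximation spaces, and
Section~\ref{sec:lower} constructs the cascade and proves the lower bounds.

\section{Artificial neural network (ANN) calculus}\label{sec:calc}

Subsection~\ref{sub:ops} bounds the cost of compositions and Euler steps. These
bounds are standard (cf.\ \cite[Section 2]{BCJW} and \cite{Riekert}).
Subsection~\ref{sub:bool} provides the hard functions for
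Section~\ref{sec:lower}.

\subsection{Compositions and Euler steps}\label{sub:ops}

Let $c\ge1$. We say that $a\in C(\R,\R)$ has \emph{identity factor} $c$ if, for
every $k\in\N$, the map $\id_{\R^k}$ is realized by an ANN with one hidden layer
of width at most $ck$. The ReLU has identity factor $2$, since
$x=\rect(x)-\rect(-x)$.

\begin{lemma}[Costs of elementary operations]\label{lem:ops}
Let $a$ have identity factor $c$. Then
\begin{enumerate}[(i)]
\item $\cost_a(H_n\circ\dots\circ H_1)\le c^2\sum_{j=1}^n\cost_a(H_j)$ whenever
the composition is defined,
\item $\cost_a(\id_{\R^k}\times H)\le(1+ck)^2\cost_a(H)$, and
\item for $F\colon\R^d\to\R^d$, $G\colon\R^d\to\R$, $n\in\N$ we have
\[
  \cost_a\big(G\circ(\id+\tfrac1nF)^{\circ n}\big)
  \le11c^4d^2\big(n\,\cost_a(F)+\cost_a(G)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), insert an identity ANN between consecutive factors and merge adjacent
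affine maps. An interface of dimension $k$ becomes a hidden layer of width at
most $ck$, so each term in the parameter count grows by a factor of at most
$c^2$. For (ii), carry the extra variables through each hidden layer by an
identity ANN. This multiplies each layer dimension by at most $1+ck$. For (iii),
write one step as the composition of $x\mapsto(x,x)$, $\id_{\R^d}\times F$, and
$(x,y)\mapsto x+y/n$. Their costs are at most $4d^2$, $4c^2d^2\cost_a(F)$, and
$3d^2$. Now apply (i).
\end{proof}

A continuous piecewise affine function $H\colon\R\to\R$ with $k$ breakpoints
satisfies $\cost(H)\le3k+7$, since $k+2$ hidden neurons suffice. This applies in
particular to $\clip_M(v)=\max\{-M,\min\{v,M\}\}$ for $M>0$.

\subsection{Boolean functions which are hard for ANNs}\label{sub:bool}

We say that $\Phi\colon\R^m\to\R$ \emph{decides} $b\colon\{0,1\}^m\to\{0,1\}$ if
$\Phi>0$ on $b^{-1}(1)$ and $\Phi\le0$ on $b^{-1}(0)$. Put
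\[
  S_m=\max_b\,\min\{\cost(\Phi)\colon\Phi\text{ decides }b\}.
\]
We use two known results. First, there is a universal constant $C$ such that,
for each ReLU architecture with scalar output and at most $S$ parameters, the
sets $\{\Phi>0\}$ obtained from its realizations form a class of VC dimension at
most $CS^2$ (Goldberg and Jerrum \cite{GJ}, see also \cite{BHLM}). Second, a
class of VC dimension at most $V$ has at most $(N+1)^V$ different traces on a
set of $N$ points (Sauer \cite{Sauer}).

\begin{lemma}[Lipschitz extensions of hardest Boolean functions]\label{lem:bool}
There is a universal constant $C$ such that for all $m\in\N$
\begin{enumerate}[(i)]
\item we have $C^{-1}2^{m/3}\le S_m\le8^m$, and
\item there is a $3\sqrt m$-Lipschitz function $\phi_m\colon\R^m\to[0,1]$ with
$\cost(\phi_m)\le Cm^CS_m$ whose restriction to $\{0,1\}^m$ takes values in
$\{0,1\}$ and is not decided by any $\Phi$ with $\cost(\Phi)<S_m$.
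\end{enumerate}
\end{lemma}

\begin{proof}
The function
$w\mapsto\sum_{v\in\{0,1\}^m}b(v)\,\rect\big(1-\sum_i(v_i+(1-2v_i)w_i)\big)$
decides $b$ and has cost at most $2^m(m+2)+1\le8^m$. There are fewer than $2^S$
architectures with input dimension $m$ and at most $S$ parameters, because
$l_1+\dots+l_N\le S$. The two results above therefore give
\[
  2^{2^m}\le2^{S_m}(2^m+1)^{CS_m^2}.
\]
Hence $2^m\le S_m+C(m+1)S_m^2$, which proves (i).

For (ii), let $b$ attain the maximum in the definition of $S_m$, and let $\Phi$
decide $b$ with $\cost(\Phi)=S_m$. After scaling we have $\Phi\ge1$ on
$b^{-1}(1)$. Put
\[
  \phi_m(w)=\max_{v\in\{0,1\}^m}b(v)\,\rect\Big(1-3\sum_{i=1}^m|w_i-v_i|\Big).
\]
This function is $3\sqrt m$-Lipschitz and extends $b$. Let
$\pi(w)=(\min\{1,\rect(3w_i-1)\})_{i\le m}$ and
$\chi(w)=\rect(1-3\sum_i\min\{|w_i|,|w_i-1|\})$. If $\chi(w)>0$, then exactly
one $v\in\{0,1\}^m$ satisfies $\sum_i|w_i-v_i|<\frac13$, and $\pi(w)=v$. If
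$\chi(w)=0$, then $\phi_m(w)=0$. Consequently
$\phi_m=\min\{\chi,\rect\circ\Phi\circ\pi\}$. As $\min\{s,t\}=s-\rect(s-t)$,
this formula uses one evaluation of $\Phi$, $O(m)$ affine maps, and $O(m)$
scalar piecewise affine functions with at most three breakpoints. All
intermediate dimensions are $O(m)$. Lemma~\ref{lem:ops} gives the bound on
$\cost(\phi_m)$.
\end{proof}

\section{Euler approximations without stability of characteristics}
\label{sec:euler}

From now on $T=1$ unless stated otherwise, and
$B_\rho=\{x\in\R^d\colon\|x\|\le\rho\}$. Subsection~\ref{sub:reg} introduces the
regularity classes. Subsection~\ref{sub:est} proves the estimate on which all
our upper bounds rest.

\subsection{Moduli of continuity and regular pairs}\label{sub:reg}

\begin{definition}[Admissible moduli]\label{def:mod}
A modulus is a continuous, concave, non-decreasing function
$\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. For
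moduli $\omega,\eta$ and $\ell\in(0,1]$ we put
\[
  E(\ell)=\frac{\omega(\ell)\eta(\ell)}{\ell}\qquad\text{and}\qquad
  \EE(\ell)=\min_{s\in[\ell,1]}E(s).
\]
We call $(\omega,\eta)$ admissible if
$\sup_{\ell\in(0,1]}\ell^{-\theta}\EE(\ell)<\infty$ for some $\theta>0$.
\end{definition}

For $\omega(s)=s^\beta$ and $\eta(s)=s^\alpha$ we have
$\EE(\ell)=\ell^{\max\{\alpha+\beta-1,0\}}$, so admissibility means
$\alpha+\beta>1$. For any modulus the quotient $\omega(s)/s$ is non-increasing.
Hence $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$, and
$\omega(s)\ge\min\{s,1\}$. In particular
$\ell\le\omega(\ell)\le E(\ell)$ for $\ell\in(0,1]$. We use these facts freely.
In what follows $\omega$ and $\eta$ always denote moduli.

\begin{definition}[Regular pairs]\label{def:reg}
Let $L\ge2$, $q\ge0$, and let $u$ be a solution with drift $f$. We call $(f,u)$
$(L,q)$-regular (with respect to $\omega,\eta$) if for all $\rho\ge1$,
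$x,y\in B_\rho$, $t\in[0,1]$
\begin{gather}
  \langle f(x),x\rangle\le\ln(L)(L^2+\|x\|^2),\qquad \|f(x)\|\le L\rho^{1+q},
  \label{R1}\\
  \langle f(x)-f(y),x-y\rangle\le L\rho^{1+q}\|x-y\|\,\omega(\|x-y\|/\rho),
  \label{R2}\\
  |u(t,x)-u(t,y)|\le L\rho^{1+q}\,\eta(\|x-y\|/\rho).\label{R3}
\end{gather}
We call it strongly $(L,q)$-regular if in addition
$\|f(x)-f(y)\|\le L\rho^{1+q}\omega(\|x-y\|/\rho)$. We write $h(\ell)=\ell$ if
the pair is strongly regular, and $h(\ell)=\ell\omega(\ell)$ otherwise.
\end{definition}

Both properties persist when $L$ is increased. Condition \eqref{R2} is one-sided
and prescribes no modulus of continuity for $f$. By \eqref{R1} and Gronwall's
inequality, the function $V(y)=L^2+\|y\|^2$ satisfies
\begin{equation}\label{eq:conf}
  V(X_s)\le L^2V(X_0),\qquad\text{and hence}\qquad
  \|X_s\|\le L(L+\|X_0\|),
\end{equation}
along every characteristic and for all $s\in[0,1]$.

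\begin{lemma}[A sufficient condition for strong regularity]\label{lem:suff}
Let $M\ge2$ and let $u$ be a solution with drift $f$. Assume that
$\|f(0)\|\le M$, that $\langle f(x),x\rangle\le\ln(M)(M^2+\|x\|^2)$, and that
\[
  \|f(x)-f(y)\|\le M\omega(\|x-y\|),\qquad
  |u(t,x)-u(t,y)|\le M\eta(\|x-y\|)
\]
whenever $\|x-y\|\le1$. Then $(f,u)$ is strongly $(5M,0)$-regular.
\end{lemma}

\begin{proof}
Let $\rho\ge1$, $x,y\in B_\rho$, and $\Delta=\|x-y\|\le2\rho$. If $\Delta\le1$,
use $\omega(\Delta)\le\rho\,\omega(\Delta/\rho)$. If $\Delta>1$, subdivide the
segment to get $\|f(x)-f(y)\|\le2M\Delta\le4M\rho\,\omega(\Delta/\rho)$. The
same argument applies to $u$. Taking $y=0$ gives $\|f(x)\|\le5M\rho$.
\end{proof}

\subsection{Error estimates for perturbed Euler approximations}\label{sub:est}

\begin{prop}[Values of the solution along Euler polygons]\label{prop:euler}
Let $(f,u)$ be $(L,q)$-regular, let $x\in\R^d$, $\ell\in(0,1]$, $n\in\N$, and
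let $\rho,\Lambda,\gamma$ satisfy
\[
  \rho\ge2L^2(L+\|x\|),\qquad\Lambda=L\rho^q,\qquad
  0\le\gamma\le\frac1{16L^4},\qquad n\ge\frac{32L^4\Lambda^2}{h(\ell)}.
\]
Let $F\colon\R^d\to\R^d$ satisfy $\|F-f\|\le\gamma\rho$ on $B_\rho$. Then the
point $Y_1=(\id+\frac1nF)^{\circ n}(x)$ lies in $B_\rho$, and
\begin{equation}\label{eq:euler}
  |u(1,x)-u(0,Y_1)|\le
  14\Lambda\rho\,\big(\Lambda\omega(\ell)+\gamma\big)\frac{\eta(\ell)}{\ell}.
\end{equation}
\end{prop}

\begin{proof}
Let $(Y_s)_{s\in[0,1]}$ be the piecewise affine interpolation of the points
$Y_{k/n}=(\id+\frac1nF)^{\circ k}(x)$, and put
$\bar Y_s=Y_{\lfloor ns\rfloor/n}$. Then $Y'_s=F(\bar Y_s)$ off the grid.

\emph{Step 1: confinement.} On $B_\rho$ we have $\|F\|\le2\Lambda\rho$. By
\eqref{R1}, every $y\in B_\rho$ therefore satisfies
\begin{align*}
  V\big(y+\tfrac1nF(y)\big)
  &\le\Big(1+\frac{2\ln L}{n}\Big)V(y)
     +\frac{\rho^2}{n}\Big(2\gamma+\frac{4\Lambda^2}{n}\Big)\\
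  &\le\Big(1+\frac{2\ln L}{n}\Big)V(y)+\frac{\rho^2}{4L^4n}.
\end{align*}
Since $V(x)\le\rho^2/(4L^4)$, induction on $k\le n$ gives
\[
  V(Y_{k/n})\le\Big(1+\frac{2\ln L}{n}\Big)^k\Big(1+\frac kn\Big)
  \frac{\rho^2}{4L^4}\le\frac{\rho^2}{2L^2}.
\]
By convexity the last bound holds on the whole polygon. By \eqref{eq:conf},
every characteristic that starts on the polygon stays in $B_\rho$ for one unit
of time. Moreover,
\begin{equation}\label{eq:step}
  \|Y_s-\bar Y_s\|\le2\Lambda\rho/n\le\rho h(\ell)\le\rho\ell.
\end{equation}

\emph{Step 2: comparison over a short time.} Put
$D=\Lambda\omega(\ell)+\gamma$. As $D\ge\ell$, the number
$J=\lceil13D/\ell\rceil$ satisfies $J\le14D/\ell$. Let $s_j=j/J$, fix $j<J$, and
use Definition~\ref{def:sol} to choose a characteristic $X$ on $[s_j,1]$ with
\begin{equation}\label{eq:restart}
  X_{s_j}=Y_{s_j}\qquad\text{and}\qquad
  u(1-s,X_s)=u(1-s_j,Y_{s_j})\quad\text{for }s\in[s_j,1].
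\end{equation}
Consider a time off the grid at which $\|Y-X\|\le\rho\ell$. Then
$\|\bar Y-X\|\le2\rho\ell$, and
\begin{align*}
  \tfrac12\tfrac{d}{ds}\|Y-X\|^2
  &=\langle f(\bar Y)-f(X),\bar Y-X\rangle
   +\langle f(\bar Y)-f(X),Y-\bar Y\rangle\\
  &\quad+\langle F(\bar Y)-f(\bar Y),Y-X\rangle.
\end{align*}
By \eqref{R2} the first term is at most $4\Lambda\rho^2\ell\omega(\ell)$. By
\eqref{eq:step} the second term is at most
$2\Lambda\rho\omega(\ell)\cdot\rho\ell$ if the pair is strongly regular, and at
most $2\Lambda\rho\cdot\rho\ell\omega(\ell)$ otherwise. The third term is at
most $\gamma\rho^2\ell$. Hence $\frac{d}{ds}\|Y-X\|^2\le12\rho^2\ell D$. Since
$12\rho^2\ell D/J<\rho^2\ell^2$, the distance $\|Y-X\|$ cannot reach $\rho\ell$
during $[s_j,s_{j+1}]$.

\emph{Step 3: summation.} Step 2, \eqref{eq:restart}, and \eqref{R3} show that
\[
  |u(1-s_{j+1},Y_{s_{j+1}})-u(1-s_j,Y_{s_j})|\le\Lambda\rho\,\eta(\ell).
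\]
Summing over the $J\le14D/\ell$ intervals gives \eqref{eq:euler}.
\end{proof}

\section{PDE flows in approximation spaces}\label{sec:upper}

We now turn Proposition~\ref{prop:euler} into ANN approximations on all of
$\R^d$. Subsection~\ref{sub:lin} treats linear growth, with explicit rates and
general activations. Subsection~\ref{sub:poly} allows polynomial growth.
Subsection~\ref{sub:cons} deduces Theorem~\ref{thm:upper} and a criterion in
terms of the data.

\subsection{Equations with linear growth}\label{sub:lin}

\begin{theorem}[Quantitative approximation of solutions]\label{thm:linear}
For all $\kappa\ge1$, $r\ge0$ there is $C=C(\kappa,r)>0$ with the following
property. Let $L\ge\max\{2,d\}$, let $a$ have identity factor $L$, let $(f,u)$
be $(L,0)$-regular on $\R^d$, and put $g=u(0,\cdot)$. Assume that for every
$\delta\in(0,1]$ there are functions $F_\delta,G_\delta$ with
$\max\{\cost_a(F_\delta),\cost_a(G_\delta)\}\le L\delta^{-r}$ and
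\[
  \max\{\|F_\delta(x)-f(x)\|,|G_\delta(x)-g(x)|\}\le\delta(1+\|x\|^\kappa)
  \quad\text{for all }x\in\R^d.
\]
Assume also that $a=\rect$ or that
\begin{equation}\label{eq:netgrowth}
  \|F_\delta(x)\|\le\ln(L)(L\delta^{-1/\kappa}+\|x\|)
  \quad\text{for all }\delta\in(0,1],\ x\in\R^d.
\end{equation}
Then for every $\ell\in(0,1]$ there is $U\colon\R^d\to\R$ such that for all
$x\in\R^d$
\[
  \cost_a(U)\le\frac{L^C}{h(\ell)\,\omega(\ell)^r}\qquad\text{and}\qquad
  |u(1,x)-U(x)|\le L^CE(\ell)(1+\|x\|^\kappa).
\]
\end{theorem}

\begin{proof}
Subtracting $g(0)$ from $u$ and $G_\delta$ only changes an output bias, so we
assume $g(0)=0$. Then \eqref{R3} gives $|g(y)|\le L\max\{1,\|y\|\}$. For
$x\in\R^d$ write $\rho=2L^2(L+\|x\|)$. Definition~\ref{def:sol} and
\eqref{eq:conf} yield
\begin{equation}\label{eq:ubound}
  |u(1,x)|\le L\rho.
\end{equation}
Since $\rho^\kappa\le(4L^3)^\kappa(1+\|x\|^\kappa)$ and $L\ge2$, it suffices to
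bound the error by $L^CE(\ell)\rho^\kappa$. Put
\[
  \delta=\frac{\omega(\ell)}{32L^4},\qquad
  n=\Big\lceil\frac{32L^6}{h(\ell)}\Big\rceil,\qquad
  U_0=G_\delta\circ(\id+\tfrac1nF_\delta)^{\circ n}.
\]
If $a=\rect$ and $\kappa>1$, let $\rho_*=\omega(\ell)^{-1/(\kappa-1)}$ and
$U=\clip_{L\rho_*}\circ\,U_0$. Otherwise let $U=U_0$. The bound on $\cost_a(U)$
follows from Lemma~\ref{lem:ops}.

\emph{Case 1: $\omega(\ell)\rho^{\kappa-1}\le1$.} On $B_\rho$ the errors of
$F_\delta$ and $G_\delta$ are at most $2\delta\rho^\kappa$. Thus
Proposition~\ref{prop:euler} applies with $\Lambda=L$ and
$\gamma=2\delta\rho^{\kappa-1}\le1/(16L^4)$, and gives
\[
  |u(1,x)-U_0(x)|\le14L\rho\,(L+\rho^{\kappa-1})E(\ell)+2\delta\rho^\kappa
  \le29L^2E(\ell)\rho^\kappa.
\]
Clipping does not increase this error, because $|u(1,x)|\le L\rho\le L\rho_*$.

\emph{Case 2: $\omega(\ell)\rho^{\kappa-1}>1$.} Then $\kappa>1$ and
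$\rho\le E(\ell)\rho^\kappa$. If $a=\rect$, then $|U(x)|\le L\rho_*\le L\rho$,
and \eqref{eq:ubound} gives the required bound. Otherwise \eqref{eq:netgrowth}
holds. From $\delta^{-1}\le32L^4\rho^{\kappa-1}\le(32L^4\rho)^\kappa$ we see
that $H=L\delta^{-1/\kappa}$ is at most $32L^5\rho$. Each Euler step multiplies
$H+\|y\|$ by at most $1+\ln(L)/n$. The last Euler point therefore has norm at
most $L(H+\|x\|)\le33L^6\rho$, so
\[
  |U(x)|\le33L^7\rho+2\delta(33L^6\rho)^\kappa\le L^CE(\ell)\rho^\kappa.
\]
Together with \eqref{eq:ubound} this gives the required bound.
\end{proof}

\subsection{Equations with polynomial growth}\label{sub:poly}

\begin{theorem}[Closure for admissible moduli]\label{thm:poly}
Let $(\omega,\eta)$ be admissible and let $\kappa\ge1$, $c\ge2$, $q\ge0$. For
every $d\in\N$ let $(f_d,u_d)$ be $(cd^c,q)$-regular on $\R^d$, and assume that
$(f_d)_{d\in\N},(u_d(0,\cdot))_{d\in\N}\in\AS_\kappa$. If $q>0$, assume also
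that $|u_d(0,x)|\le cd^c(1+\|x\|)^\nu$ for some $\nu\in[0,\kappa)$ and all $d$
and $x$. Then $(u_d(1,\cdot))_{d\in\N}\in\AS_\kappa$.
\end{theorem}

\begin{proof}
Fix $d$ and $\varepsilon\in(0,1]$, and put $L=cd^c$. After increasing $c$
independently of $d$, we have functions $F_\delta,G_\delta$ as in
Theorem~\ref{thm:linear}, with $a=\rect$ and some $r$. By admissibility there
are $\theta>0$, $C_1\ge1$ such that
\begin{equation}\label{eq:choice}
  \text{for every $\xi\in(0,1]$ there is $\ell\in[(\xi/C_1)^{1/\theta},1]$
  with $E(\ell)\le\xi$.}
\end{equation}
Recall that $\omega(\ell)\ge\ell$ and $h(\ell)\ge\ell^2$. For $q=0$ the claim
follows from Theorem~\ref{thm:linear} and \eqref{eq:choice} with
$\xi=\varepsilon L^{-C}$.

Let $q>0$. By \eqref{eq:conf} we have $|u_d(1,x)|\le M\max\{1,\|x\|\}^\nu$ with
$M=L(4L^2)^\nu$. Put
\[
  b=(2M/\varepsilon)^{1/(\kappa-\nu)},\qquad\rho=2L^2(L+b),\qquad
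  \Lambda=L\rho^q.
\]
Choose $\ell$ by \eqref{eq:choice} with $\xi=\varepsilon/(29\Lambda^2\rho)$, and
put
\[
  \delta=\frac{\omega(\ell)}{32L^4\rho^\kappa},\qquad
  n=\Big\lceil\frac{32L^4\Lambda^2}{h(\ell)}\Big\rceil,\qquad
  U=\clip_{Mb^\nu}\circ\,G_\delta\circ(\id+\tfrac1nF_\delta)^{\circ n}.
\]
The numbers $n$ and $1/\delta$ are polynomially bounded in $d/\varepsilon$. By
Lemma~\ref{lem:ops}, so is $\cost(U)$. On $B_\rho$ the errors of $F_\delta$ and
$G_\delta$ are at most $\gamma=\omega(\ell)/(16L^4)$. For $\|x\|\le b$ clipping
does not increase the error, and Proposition~\ref{prop:euler} gives
$|u_d(1,x)-U(x)|\le29\Lambda^2\rho E(\ell)\le\varepsilon$. For $\|x\|>b$ the
error is at most $2M\|x\|^\nu\le\varepsilon\|x\|^\kappa$.
\end{proof}

\subsection{H\"older continuous and log-Lipschitz drifts}\label{sub:cons}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $t\in[0,T]$. The function $(s,x)\mapsto u_d(ts,x)$ is a solution on $[0,1]$
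with drift $tf_d$, and $(tf_d)_{d\in\N}\in\AS^r_\kappa$. Let
$\omega(s)=s^\beta$ and $\eta(s)=s^\alpha$. By Lemma~\ref{lem:suff} this pair is
strongly $(L,0)$-regular for some $L$ that is polynomially bounded in $d$. After
enlarging $L$ polynomially we may apply Theorem~\ref{thm:linear} with $a=\rect$
and $\ell=(\varepsilon L^{-C})^{1/(\alpha+\beta-1)}$. The error is at most
$\varepsilon(1+\|x\|^\kappa)$, and the cost is at most
$L^C\ell^{-1-\beta r}=L^{C(1+R)}\varepsilon^{-R}$.
\end{proof}

\begin{remark}[General activations and index sets]\label{rem:source}
In \cite[Theorem 4.6]{BCJW} the equations are indexed by an arbitrary set, and
the activation has a finite identity factor. The drifts and initial values are
uniformly Lipschitz, and the spatial dimension and $\|f(0)\|$ are polynomially
bounded in the dimension parameters. The ANNs for the drift satisfy
$\|F_\delta(x)\|\le c(H_\delta+\|x\|)$, where $\delta^\varrho H_\delta^\kappa$
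is polynomially bounded for some $\varrho\in[0,1)$. After the same change of
time, these hypotheses imply those of Theorem~\ref{thm:linear}, including
\eqref{eq:netgrowth} and strong regularity, with $\omega(s)=\eta(s)=s$ and with
$L$ polynomial in the dimension parameters. The exponent
$1+2r(\kappa+2)/(1-\varrho)$ of $1/\varepsilon$ in that theorem can therefore be
replaced by $1+r$, with some finite exponents for the dimension parameters.
\end{remark}

\begin{cor}[Closure under hypotheses on the data]\label{cor:data}
Let $c,\kappa\ge1$, $\nu\in[0,\kappa)$, $\alpha_0\in(0,1]$. Let
$f_d\colon\R^d\to\R^d$ and $g_d\colon\R^d\to\R$ satisfy
$(f_d)_{d\in\N},(g_d)_{d\in\N}\in\AS_\kappa$ and, for all $d$ and $x\ne y$,
\begin{gather*}
  \|f_d(x)\|\le cd^c(1+\|x\|)^c,\qquad |g_d(x)|\le cd^c(1+\|x\|)^\nu,\\
  \langle f_d(x)-f_d(y),x-y\rangle\le c\|x-y\|^2\ln\big(2d+\|x-y\|^{-1}\big),\\
  |g_d(x)-g_d(y)|\le cd^c(1+\|x\|+\|y\|)^c\|x-y\|^{\alpha_0}.
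\end{gather*}
Then for all $d$ and $x$ there is a unique characteristic $X^{d,x}$ of $f_d$ on
$[0,\infty)$ starting at $x$, and
$(x\mapsto g_d(X^{d,x}_t))_{d\in\N}\in\AS_\kappa$ for every $t\ge0$.
\end{cor}

\begin{proof}
After multiplying $f_d$ by a constant and increasing $c$, it suffices to work on
$[0,1]$ and to take $t=1$. The one-sided bound with $y=0$ gives
\[
  \langle f_d(x),x\rangle\le2cd^c\|x\|+c\ln(2d)\|x\|^2.
\]
Thus \eqref{R1} holds with $q=c$ and with $L$ polynomial in $d$. By Peano's
theorem and \eqref{eq:conf}, characteristics exist on $[0,1]$.

Let $D_s$ be the distance between two characteristics. Where $D>0$, the function
$\zeta=\ln(2d+1/D)$ satisfies $D'\le cD\zeta$, and so
\[
  \zeta'=-\frac{D'}{D(1+2dD)}\ge-c\zeta.
\]
If $D_s>0$, then $\zeta$ stays bounded as we go back in time from $s$. Hence
$D>0$ on $[0,s]$, which proves uniqueness. With $\mu=e^{-c}$ we also get
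$2d+1/D_s\ge D_0^{-\mu}$, and therefore $\min\{D_s,1\}\le(2d+1)D_0^\mu$. If both
characteristics start in $B_\rho$, $\rho\ge1$, then they stay in $B_{2L^2\rho}$,
so
\[
  D_s\le4L^2\rho\,(2d+1)D_0^\mu.
\]
It follows that $u_d(s,x)=g_d(X^{d,x}_s)$ satisfies \eqref{R3} with
$\eta(s)=s^\alpha$ and $\alpha=\mu\alpha_0$, after enlarging $q$ and enlarging
$L$ polynomially.

Let $\beta=1-\alpha/2$. Since $\ln(1+v)\le v^\theta/\theta$ for $v\ge0$ and
$\theta\in(0,1]$, we have
\[
  s\ln(2d+1/s)\le(2\rho\ln(2d)+2/\alpha)\,s^\beta
  \qquad\text{for }0<s\le2\rho.
\]
After a further enlargement of $q$ and $L$, \eqref{R2} holds with
$\omega(s)=s^\beta$. As $\alpha+\beta>1$, Theorem~\ref{thm:poly} applies.
\end{proof}

\section{Sharpness of the regularity threshold}\label{sec:lower}

Subsection~\ref{sub:stage} studies a scalar equation which passes a signal from
one scale to the next. Subsection~\ref{sub:cascade} couples $K$ such equations.
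Subsection~\ref{sub:char} uses the result to prove Theorem~\ref{thm:lower} and
the characterization by moduli.

\subsection{A single amplification stage}\label{sub:stage}

Fix moduli $\omega,\eta$ and $K\in\N$. For $k\in\{0,\dots,K\}$ put
\[
  \lambda=4K,\qquad\ell_k=2^{-k},\qquad a_k=\tfrac12\omega(\ell_k).
\]
Let $p\colon\R\to[-1,1]$ be the odd continuous function which satisfies
$p(\ell_k)=\omega(\ell_k)$ for these $k$, is affine on $[0,\ell_K]$ and on each
$[\ell_k,\ell_{k-1}]$, and equals $1$ on $[1,\infty)$. It is non-decreasing, and
on $[0,\infty)$ it is concave and bounded by $\omega$. Therefore
\begin{equation}\label{eq:p}
  |p(v)-p(\tilde v)|\le2\omega(|v-\tilde v|)\qquad\text{for }v,\tilde v\in\R.
\end{equation}
For $k\in\{1,\dots,K\}$, $v\in\R$, $\Delta\ge0$ define
\[
  \sigma_k(v)=\clip_1\big(p(v)/a_k\big)\qquad\text{and}\qquad
  \psi(\Delta)=\frac{\Delta}{\omega(\max\{\Delta,\ell_K\})}.
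\]
Then $\sigma_k=1$ on $[\ell_k,\infty)$ and $\sigma_k=-1$ on $(-\infty,-\ell_k]$.

The essential point of the next lemma is the factor $1$ in front of the input
difference. It lets us iterate the estimate without an exponential loss.

\begin{lemma}[Stability of one stage]\label{lem:stage}
Let $k\in\{1,\dots,K\}$, let $b,\tilde b\in C([0,1],[-1,1])$, and let
$y,\tilde y$ solve
\[
  y'=\lambda(a_kb-p(y)),\qquad\tilde y'=\lambda(a_k\tilde b-p(\tilde y))
\]
on $[0,1]$ with $|y(0)-\tilde y(0)|\le\Delta\le\frac12$. Then
\[
  \int_0^1|\sigma_k(y)-\sigma_k(\tilde y)|\,ds
  \le\int_0^1|b-\tilde b|\,ds+3\psi(\Delta).
\]
\end{lemma}

\begin{proof}
Since $p$ is non-decreasing, we have almost everywhere
\begin{equation}\label{eq:contr}
  \tfrac{d}{ds}|y-\tilde y|\le
  \lambda a_k|b-\tilde b|-\lambda|p(y)-p(\tilde y)|.
\end{equation}
Also $a_k|\sigma_k(y)-\sigma_k(\tilde y)|\le|p(y)-p(\tilde y)|$. Hence, for
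every $t\in[0,1]$,
\begin{equation}\label{eq:L1}
  \int_t^1|\sigma_k(y)-\sigma_k(\tilde y)|\,ds
  \le\int_t^1|b-\tilde b|\,ds
  +\frac{2|y(t)-\tilde y(t)|}{\lambda\,\omega(\ell_k)}.
\end{equation}
Compare $\tilde y$ with the solution that has input $b$ and initial value
$\tilde y(0)$, using \eqref{eq:L1} with $t=0$. By the triangle inequality this
reduces the lemma to the case $b=\tilde b$. In that case \eqref{eq:contr} gives
$|y-\tilde y|\le\Delta$ on $[0,1]$. If $\Delta\le\ell_k$, then
$\Delta/\omega(\ell_k)\le\psi(\Delta)$, and the claim follows from
\eqref{eq:L1}.

Suppose that $\Delta>\ell_k$. We may assume that
$\sigma_k(y)\ne\sigma_k(\tilde y)$ at some time, and we let $t_0$ be the infimum
of such times. At each of them the interval between $y$ and $\tilde y$ meets
$[-\ell_k,\ell_k]$. By continuity,
\[
  \max\{|y(t_0)|,|\tilde y(t_0)|\}\le\ell_k+\Delta\le2\Delta\le1.
\]
While $|y|\in[\ell_j,2\ell_j]$ with $1\le j\le k$, the function $|y|$ decreases
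with speed at least
$\lambda(\omega(\ell_j)-a_k)\ge\lambda\omega(\ell_j)/2$. After time $t_0$ only
intervals with $\ell_j\le2\Delta$ can be visited. The time spent in each of them
is at most
\[
  \frac{2\ell_j}{\lambda\omega(\ell_j)}\le
  \frac{4\Delta}{\lambda\omega(2\Delta)}\le\frac{\psi(\Delta)}{K}.
\]
The same is true of $\tilde y$. Hence both solutions lie in $[-\ell_k,\ell_k]$
from time $t_1=t_0+\psi(\Delta)$ on. The times in $[t_0,t_1]$ contribute at most
$2\psi(\Delta)$ to the integral. If $t_1<1$, then by \eqref{eq:L1} the later
times contribute at most $4\ell_k/(\lambda\omega(\ell_k))\le\psi(\Delta)$.
\end{proof}

\subsection{A cascade of stages}\label{sub:cascade}

\begin{prop}[Amplification with a regular solution]\label{prop:cascade}
There is a universal constant $C$ with the following property. Let $\omega,\eta$
be moduli, let $K,m,d\in\N$ with $d\ge K+m+1$, and put $A=\EE(2^{-K})\in(0,1]$.
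Then there are continuous piecewise affine functions $f,f^0\colon\R^d\to\R^d$
and a solution $u$ with drift $f$ and $u(0,x)=Ax_1$ such that
\begin{enumerate}[(i)]
\item for all $x,\tilde x$ we have $\|f(x)\|\le24d^2$ and
$\|f(x)-f(\tilde x)\|\le24d^2\omega(\|x-\tilde x\|)$,
\item for $t\in[0,1]$ and $\|x-\tilde x\|\le1$ we have $|u(t,x)-Ax_1|\le1$ and
$|u(t,x)-u(t,\tilde x)|\le6d\,\eta(\|x-\tilde x\|)$,
\item we have $\cost(f^0)\le Cd^C$, $\cost(f)\le Cd^CS_m$, and
$\sup_x\|f(x)-f^0(x)\|\le2K\omega(2^{-K})$, and
\item every $U$ with $|U-u(1,\cdot)|<A/4$ on $\{0,1\}^d$ satisfies
$\cost(U)\ge S_m$.
\end{enumerate}
\end{prop}

\begin{proof}
We keep the notation of Subsection~\ref{sub:stage} and take $\phi_m$ from
Lemma~\ref{lem:bool}. Write $x=(z,y,w,v)$ with $z\in\R$, $y\in\R^K$, $w\in\R^m$,
and $v\in\R^{d-K-m-1}$. Let $f$ be the right-hand side of the system
\begin{equation}\label{eq:cascade}
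\begin{aligned}
  z'&=\sigma_1(y_1),\\
  y_k'&=\lambda\big(a_k\sigma_{k+1}(y_{k+1})-p(y_k)\big)\qquad(1\le k<K),\\
  y_K'&=\lambda\big(a_K\phi_m(w)-p(y_K)\big),\qquad w'=0,\qquad v'=0.
\end{aligned}
\end{equation}
Let $f^0$ be obtained by replacing $\phi_m$ with $0$. The function $f$ is
globally Lipschitz, so characteristics are unique. We put $u(t,x)=Az(t)$, where
$z(t)$ is the first coordinate of the characteristic starting at $x$.

\emph{Item (i).} Each component of $f$ is bounded by $2\lambda\le8d$. We have
$a_1\ge\frac14$, $a_k\le2a_{k+1}$, and
\[
  |\phi_m(w)-\phi_m(\tilde w)|\le\min\{1,3\sqrt m\,\|w-\tilde w\|\}
  \le3\sqrt m\,\omega(\|w-\tilde w\|).
\]
Together with \eqref{eq:p}, this shows that each component of
$f(x)-f(\tilde x)$ is at most
$6\lambda\sqrt m\,\omega(\|x-\tilde x\|)\le24d^{3/2}\omega(\|x-\tilde x\|)$ in
absolute value. This proves (i).

\emph{Item (ii).} The first bound follows from $|z'|\le1$. Let
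$\Delta=\|x-\tilde x\|\le\frac12$, and consider the characteristics starting at
$x$ and $\tilde x$. Applying Lemma~\ref{lem:stage} for $k=K,K-1,\dots,1$ gives
\[
  \int_0^1|\sigma_1(y_1)-\sigma_1(\tilde y_1)|\,ds
  \le|\phi_m(w)-\phi_m(\tilde w)|+3K\psi(\Delta)
  \le3\sqrt m\,\Delta+3K\psi(\Delta).
\]
For $s=\max\{\Delta,\ell_K\}$ we have $A\le\omega(s)\eta(s)/s$, and so
$A\psi(\Delta)\le\Delta\eta(s)/s\le\eta(\Delta)$. Therefore
\[
  |u(t,x)-u(t,\tilde x)|\le(1+3\sqrt m)\Delta+3K\eta(\Delta)
  \le3d\,\eta(\Delta).
\]
For $\frac12<\Delta\le1$, insert the midpoint of $x$ and $\tilde x$.

\emph{Item (iii).} The functions $p$ and $\sigma_k$ are piecewise affine with
$O(K)$ breakpoints. The right-hand side of \eqref{eq:cascade} uses $O(K)$
evaluations of them, one evaluation of $\phi_m$, and affine maps in dimension
$O(d)$. The cost bounds follow from Lemmas~\ref{lem:ops} and~\ref{lem:bool}.
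Moreover $\|f-f^0\|\le\lambda a_K=2K\omega(2^{-K})$.

\emph{Item (iv).} Start at $x=(0,0,w,0)$ with $w\in\{0,1\}^m$. If $\phi_m(w)=0$,
then $x$ is an equilibrium and $u(1,x)=0$. Suppose that $\phi_m(w)=1$. The set
$\{s\colon|p(s)|\le a_k\}$ is a closed interval which contains $0$ and lies in
$[-\ell_k,\ell_k]$. The coordinate $y_k$ cannot leave it, because outside it
$y_k'$ points towards it. Hence $p(y_k)=a_k\sigma_k(y_k)$ at all times. After
division by $\lambda a_k$, the equations for the $y_k$ telescope to
\[
  \sum_{k=1}^K\frac{y_k'}{\lambda a_k}=1-\sigma_1(y_1)=1-z'.
\]
It follows that
\[
  z(1)=1-\sum_{k=1}^K\frac{y_k(1)}{\lambda a_k}
  \ge1-\sum_{k=1}^K\frac{2\ell_k}{\lambda\omega(\ell_k)}
  \ge1-\frac{2K}{\lambda}=\frac12,
\]
so $u(1,x)\ge A/2$. Thus $\Phi(w)=U(0,0,w,0)-A/4$ decides the restriction of
$\phi_m$ to $\{0,1\}^m$. An ANN for $\Phi$ arises from one for $U$ by deleting
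input columns and changing the output bias. Hence
$\cost(U)\ge\cost(\Phi)\ge S_m$.
\end{proof}

\subsection{Lower bounds and the characterization of the closure property}
\label{sub:char}

We now make the Boolean function as hard as the approximability of the drift
permits. Let $r>0$, $\beta\in(0,1]$, $M\ge1$, and assume that
$\omega(s)\le Ms^\beta$ for $s\in[0,1]$. By Lemma~\ref{lem:bool}(i) there is
$C_0\in\N$ such that for all $K\ge C_0$ the number
\begin{equation}\label{eq:m}
  m(K)=\max\{m\in\N\colon S_m\le2^{\beta rK}\}
\end{equation}
is well defined and satisfies $K/C_0\le m(K)\le C_0K$. In particular,
\begin{equation}\label{eq:Slow}
  S_{m(K)}\ge C^{-1}2^{K/(3C_0)}.
\end{equation}
Put $K_d=\lfloor d/(C_0+2)\rfloor$. If $K_d\ge C_0$, then $K_d+m(K_d)+1\le d$,
and we let $(f_d,u_d)$ be the pair from Proposition~\ref{prop:cascade} with
$K=K_d$ and $m=m(K_d)$. For the finitely many other $d$ we put $f_d=0$ and
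$u_d(t,x)=x_1$.

\begin{lemma}[A sequence of cascades]\label{lem:seq}
Let $\kappa\ge1$. For the sequence just defined,
\begin{enumerate}[(i)]
\item each pair $(f_d,u_d)$ is strongly $(120d^2,0)$-regular,
\item $(f_d)_{d\in\N}$ and $(u_d(0,\cdot))_{d\in\N}$ belong to $\AS^r_\kappa$,
and
\item if $(u_d(1,\cdot))_{d\in\N}\in\AS^R_\kappa$, then there is $C>0$ such that
\begin{equation}\label{eq:key}
  S_{m(K)}\le CK^C\,\EE(2^{-K})^{-R}\qquad\text{for all }K\ge C_0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from Proposition~\ref{prop:cascade}(i),(ii) and
Lemma~\ref{lem:suff} with the constant $24d^2$.

In (ii) the initial values are linear, so only the drifts need an argument. Let
$K=K_d\ge C_0$ and $\varepsilon\in(0,1]$. If $\varepsilon\ge2K\omega(2^{-K})$,
we approximate $f_d$ by $f^0$, at cost at most $Cd^C$. Otherwise
$2^{\beta K}\le2Md/\varepsilon$, and we represent $f_d$ exactly. By
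\eqref{eq:m} the cost is at most
\[
  Cd^CS_{m(K)}\le Cd^C(2Md)^r\varepsilon^{-r}.
\]

For (iii) take $d=(C_0+2)K$ and
$\varepsilon=\EE(2^{-K})/(5(1+d^{\kappa/2}))$. An approximation of
$u_d(1,\cdot)$ with weighted error $\varepsilon$ has error at most
$\EE(2^{-K})/5$ on $\{0,1\}^d$. Now apply Proposition~\ref{prop:cascade}(iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the above sequence for $\omega(s)=s^\beta$ and $\eta(s)=s^\alpha$.
Proposition~\ref{prop:cascade}(i),(ii) gives \eqref{eq:growth} and
\eqref{eq:holder} for all large $c$. Lemma~\ref{lem:seq}(ii) gives the
approximability of the data.

If $\alpha+\beta\le1$, then $\EE\equiv1$. Item (i) follows from
Proposition~\ref{prop:cascade}(iv) and \eqref{eq:Slow}, with $c$ large enough to
cover the finitely many small $d$ as well.

Let $\alpha+\beta>1$ and $(u_d(1,\cdot))_{d\in\N}\in\AS^R_\kappa$. Since
$m(K)\to\infty$, there are infinitely many $K$ with $m(K)>m(K-1)$. For these
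$K$, \eqref{eq:m} and \eqref{eq:key} give
\[
  2^{\beta r(K-1)}<S_{m(K)}\le CK^C2^{KR(\alpha+\beta-1)}.
\]
Letting $K\to\infty$ yields $R\ge\beta r/(\alpha+\beta-1)$, which is item (ii).
\end{proof}

\begin{remark}[Dimension-independent constants]
The failure for $\alpha+\beta\le1$ is not caused by the factors $d^c$ in
\eqref{eq:holder}. In this case $\alpha,\beta<1$. Put
$\mu_d=(24d^2)^{-1/(1-\max\{\alpha,\beta\})}$, and replace $f_d(x)$ and
$u_d(t,x)$ by $\mu_df_d(x/\mu_d)$ and $\mu_du_d(t,x/\mu_d)$. The initial value
is still $x_1$, and the drifts still form an element of $\AS^r_\kappa$, because
the errors in the proof of Lemma~\ref{lem:seq}(ii) are uniform on $\R^d$. By
Proposition~\ref{prop:cascade}, the supremum norm and the $\beta$-H\"older
seminorm of the new drift are at most $1$. So are the supremum norm and the
$\alpha$-H\"older seminorm of the new function $x\mapsto u_d(t,x)-x_1$. Yet an
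error below the polynomially small number $\mu_d/4$ on $[0,1]^d$ requires at
least $c^{-1}2^{d/c}$ parameters.
\end{remark}

\begin{theorem}[Characterization of the closure property]\label{thm:char}
Let $\kappa\ge1$, and let $\omega,\eta$ be moduli with
$\sup_{s\in(0,1]}s^{-\beta}\omega(s)<\infty$ for some $\beta\in(0,1]$. The
following statements are equivalent.
\begin{enumerate}[(i)]
\item There is $\theta>0$ such that
$\min_{s\in[\ell,1]}\omega(s)\eta(s)/s=O(\ell^\theta)$ as $\ell\to0$.
\item For every $c\ge2$ and every sequence of $(cd^c,0)$-regular pairs
$(f_d,u_d)$ on $\R^d$ with
$(f_d)_{d\in\N},(u_d(0,\cdot))_{d\in\N}\in\AS_\kappa$ we have
$(u_d(1,\cdot))_{d\in\N}\in\AS_\kappa$.
\item Statement (ii) holds for strongly $(cd^c,0)$-regular pairs.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) is admissibility, so it implies (ii) by Theorem~\ref{thm:poly}.
Clearly (ii) implies (iii). Assume (iii), and apply it to the sequence of
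Lemma~\ref{lem:seq} with $r=1$. Then \eqref{eq:key} holds for some $R>0$. With
\eqref{eq:Slow} we obtain
\[
  \EE(2^{-K})^R\le CK^C2^{-K/(3C_0)}\qquad\text{for all }K\ge C_0.
\]
Since $\EE$ is non-decreasing, (i) holds for every $\theta\in(0,1/(3C_0R))$.
\end{proof}

\end{document}
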